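# Optimal Pruning of Nonconvex Losses with Reparameterization, Weight Decay, and an Annealed Adaptive Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a trained model without raising its loss is a central task of sparse optimization. Reparameterization with weight decay does this well in practice. For general losses, however, its theory identifies the induced penalty and does not bound the sparsity of the output. We prove such a bound for the ReWA iteration of Xu et al. (2026), run with a slowly increasing stabilizer and a small random perturbation. For any smooth, possibly nonconvex loss and any trained model $x_0$, polynomially many gradient steps produce a $2m$-sparse model with excess loss $O(\sigma_m\|x_0\|_1^2/m)$. Here $\sigma_m$ bounds the *smallest* eigenvalue of the $m\times m$ principal submatrices of the Hessian. For every positive semidefinite quadratic form, this matches the worst-case error of the best pruning method, up to constant factors in sparsity and loss. Consequences include a width-independent $O(1/m^2)$ pruning rate for smooth deep networks and a construction of linear-size spectral sparsifiers by weight decay.

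## 1. Introduction

This paper studies pruning. Given a loss $f$ on $\mathbb R^d$, a dense trained model $x_0$ and a tolerance $\delta$, the task is

$$\min_x\|x\|_0\quad\text{subject to}\quad f(x)\le f(x_0)+\delta. \tag{P}$$

Write $B=\|x_0\|_1$. If the Hessian entries are bounded by $L$, Maurey's sampling argument gives an $m$-sparse model with excess loss $O(LB^2/m)$ (Pisier, 1981; Shalev-Shwartz et al., 2010). This rate ignores the redundancy among the weights.

A practical alternative is to keep training under a reparameterization that favors sparsity. Xu et al. (2026) write $x=y^K$ element-wise, with $K$ odd, and propose the iteration

$$y\leftarrow(1-\lambda\eta)\,y-\eta\,\frac{|y|^M}{y^{K-1}+\epsilon}\odot y^{K-1}\odot\nabla f(y^K). \tag{ReWA}$$

They report much higher compression than $\ell_1$ regularization on ResNets, and they identify the penalty that the iteration descends. We take $M=1$, $K\ge3$ and $p=1/K$, which belongs to their Configuration B. The penalized objective is then

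$$F_\epsilon(x)=f(x)+\lambda\|x\|_1+K\lambda\epsilon\|x\|_p^p. \tag{1}$$

Their convergence result concerns stationary points, while their sparsity result concerns global minimizers. This leaves open the quantity that their experiments measure: how sparse is the model that the iteration returns, and at what loss?

We answer this question for Algorithm 1. It keeps the ReWA step, raises the stabilizer $\epsilon$ slowly, and occasionally applies a tiny random decay. Call coordinate $i$ *dead* if $y_i^{K-1}\le\epsilon/(2\Gamma)$, and *live* otherwise, where $\Gamma$ is the smoothness bound of Assumption 3.1. Dead coordinates decay geometrically and never return.

> **Algorithm 1: Annealed ReWA**
>
> **Require:** loss $f$, model $x_0\neq0$, tolerance $\delta>0$, odd $K\ge3$, parameters $\Gamma,\eta,\rho,T,N$.
>
> 1. Set $\lambda=\delta/B$, $y=x_0^{1/K}$ and $\epsilon=B/(2K\|y\|_1)$.
> 2. For each of $N$ rounds:
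>    - (a) Increase $\epsilon$ by $B/(NK\|y\|_1)$. If all coordinates are dead, return $\hat x=0$.
>    - (b) Draw $\xi$ uniformly from $[0,\rho]^d$ and set $y\leftarrow(1-\xi)^2\odot y$.
>    - (c) Take $T$ steps of (ReWA) with $M=1$.
>
> **Ensure:** $\hat x=y^K$, with the dead coordinates set to zero.

For fixed $K$, Theorem 3.4 gives the tradeoff

$$\|\hat x\|_0\le2m,\qquad f(\hat x)-f(x_0)=O\!\left(\frac{\sigma_mB^2}{m}\right).$$

The quantity $\sigma_m\le L$ is small whenever every group of $m$ weights contains one nearly flat direction. That direction may change from point to point. The algorithm never computes a Hessian and needs no knowledge of $\sigma_m$. To our knowledge, even the existence of such a point $\hat x$ is new for general smooth losses.

Theorem 3.6 shows that the tradeoff is optimal for every quadratic form. Examples 3.7 and 3.8 show that it fails for $\ell_1$ regularization and for a constant stabilizer. Section 4 gives applications.

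## 2. Related Work

**Reparameterization and $\ell_p$ regularization.** Products of factors with weight decay induce $\ell_1$ and $\ell_p$ penalties (Hoff, 2017; Kolb et al., 2023; Ziyin & Wang, 2023). Chen et al. (2010) observed that second-order optimality keeps the nonzero entries of an $\ell_p$ solution away from zero. Lemma 3.3 is a submatrix form of their observation. Such conditions do not control the loss, since the origin satisfies them.

**Sparse approximation.** Rates faster than Maurey's are known for linear models over compact or smoothly parameterized dictionaries (Makovoz, 1996; Siegel & Xu, 2021). In Hilbert space, Li & Siegel (2024) bound the error of the orthogonal greedy algorithm by entropy numbers. For quadratic losses, $\sigma_m$ resembles the eigenvalue bounds for hereditary $\ell_2$ discrepancy (Larsen, 2019), and discrepancy bounds are known to yield sparse approximations (Reis & Rothvoss, 2022). These results all use a fixed linear dictionary.

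**Network pruning.** Pruning by curvature goes back to LeCun et al. (1989) and Hassibi & Stork (1992). Wang et al. (2021) proposed a growing penalty and argued that it uses Hessian information implicitly. El Cheairi et al. (2025) analyze a randomized second-order rule that treats one weight at a time. Ye et al. (2020a) prove an $O(1/m^2)$ rate for two-layer networks under an interior-point condition. Ye et al. (2020b) obtain exponential rates for deep networks, with an exponent that depends on the network being pruned.

**Tools.** Our saddle escape argument adapts the coupling of Jin et al. (2017). Linear-size spectral sparsifiers are due to Batson et al. (2012). The potential in Section 4.3 comes from Allen-Zhu et al. (2015) and was used in a discrepancy walk by Lau et al. (2025). Friedland (2026) obtains sparsifiers from second-order optimality of a penalized barrier, and Vaughn (2026) obtains them by sign descent.

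## 3. Annealed ReWA

Section 3.1 explains the mechanism, and Section 3.2 states the main theorem. Section 3.3 shows that it is optimal, and Section 3.4 examines the roles of the penalty and the schedule. All proofs are in the appendix.

### 3.1 Insights Behind Annealed ReWA

Let $\mathcal X$ be the set of $x$ with $\|x\|_1\le5B$ whose nonzero entries have the same signs as in $x_0$. In particular, $\operatorname{supp}x\subseteq\operatorname{supp}x_0$ on $\mathcal X$. Let

$$\Omega=\{x\in\mathcal X:\ \|x\|_1\le4B,\ f(x)\le f(x_0)+3\delta\}.$$

**Assumption 3.1.**

- *(Smoothness.)* The loss is $C^3$ near $\mathcal X$. A number $\Gamma\ge\max\{d,K\}$ satisfies $B^j\|\nabla^jf\|\le\Gamma\delta$ on $\mathcal X$ for $j=1,2,3$.
- *(Trained model.)* $f\ge f(x_0)-\delta$ on $\mathcal X$.

The number $\Gamma$ affects the running time but not the tradeoff. The second condition holds if $f\ge0$ and $f(x_0)\le\delta$. Corollary 3.5 removes it.

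**Definition 3.2 (Curvature profile and rigidity).** Let

$$\sigma_m=\sup_{x\in\Omega}\ \max_{I\subseteq\operatorname{supp}x_0,\ |I|=m}\ \big[\lambda_{\min}\big(\nabla^2f(x)_{II}\big)\big]_+,$$

with $\sigma_m=0$ if $m>\|x_0\|_0$. A set $S\subseteq\operatorname{supp}x$ is *$(\sigma,\theta)$-rigid at $x$* if

$$\nabla^2f(x)_{SS}\succeq\sigma\operatorname{diag}\big((\theta/|x_i|)^{2-p}\big)_{i\in S}.$$

By interlacing, $\sigma_m$ is nonincreasing in $m$. It vanishes once $m$ exceeds the number of positive Hessian eigenvalues at every point of $\Omega$.

**Lemma 3.3 (Rigid sets are small).** If $\sigma>0$ and $\sigma\ge\sigma_m$, then

$$|S|\le m+4B/\theta\quad\text{whenever }x\in\Omega,\ \theta>0\text{ and }S\text{ is }(\sigma,\theta)\text{-rigid at }x. \tag{2}$$

The following heuristic explains the schedule. At a local minimizer of (1), the curvature of $f$ must offset the concavity of the penalty. The support is therefore rigid, with $\sigma\theta^{2-p}\asymp\lambda\epsilon$. For $\theta\le B/m$, Lemma 3.3 and Hölder's inequality give $\|x\|_p^p\lesssim B\theta^{p-1}$. Raising $\epsilon$ then increases the objective by

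$$K\lambda\|x\|_p^p\,d\epsilon\ \lesssim\ K\sigma B\,d\theta .$$

The total up to $\theta=B/m$ is $O(K\sigma B^2/m)$, and at that point only $O(m)$ weights remain. The large value of $\|x_0\|_p^p$ does no harm, because the model becomes sparse before the penalty becomes strong.

### 3.2 The Sparsity–Loss Guarantee

**Theorem 3.4 (Main theorem).** Under Assumption 3.1, run Algorithm 1 with the parameters (5), which depend only on $\Gamma$ and $\lambda$. For an absolute constant $C$:

1. The algorithm evaluates at most $\Gamma^C$ gradients.
2. Its output always lies in $\Omega$. In particular, $f(\hat x)\le f(x_0)+3\delta$.
3. With probability at least $1-1/\Gamma$, we have $\|\hat x\|_0\le m+s$ for all positive integers $m,s$ such that

$$\delta\ \ge\ 200K\,\sigma_mB^2\,\frac{m+s}{s^2}. \tag{3}$$

In particular, $\|\hat x\|_0\le2m$ whenever $\delta\ge400K\sigma_mB^2/m$.

More generally, $\sigma_m$ in (3) may be replaced by any $\sigma>0$ that satisfies (2), and then $m=0$ is allowed. All conclusions persist if each gradient entry carries an arbitrary error of size at most $\lambda\Gamma^{-C}$.

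Theorem 3.4 assumes neither convexity nor a restricted isometry property. One run attains the best pair $(m,s)$ that the tolerance allows. By Hoeffding's inequality, the error allowance covers minibatches of polynomial size, with high probability, when the sample gradients are polynomially bounded.

An arbitrary starting point can be handled by a smooth floor on the loss, in the spirit of flooding (Ishida et al., 2020). For $m\ge2$, define $\sigma_m'$ like $\sigma_m$, using the second smallest eigenvalue and the supremum over $\mathcal X$.

**Corollary 3.5 (Arbitrary initialization).** Assume only the smoothness condition. Run Algorithm 1, with $5\Gamma^3$ in place of $\Gamma$, on

$$\tilde f=\delta\log\big(1+e^{(f-f(x_0))/\delta}\big).$$

Then $f(\hat x)\le f(x_0)+4\delta$. With probability at least $1-1/\Gamma$, we have $\|\hat x\|_0\le2m$ whenever $\delta\ge400K\sigma'_mB^2/m$.

### 3.3 Optimality

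Fix a matrix $H\succeq0$ and let $f_{x_0}(x)=\frac12(x-x_0)^\top H(x-x_0)$. The worst-case error of the best pruning method, with unlimited computation and free refitting of the retained weights, is

$$\mathcal E_k(H)=\sup_{\|x_0\|_1=1}\ \min\big\{f_{x_0}(x):\ \|x\|_0\le k,\ \operatorname{supp}x\subseteq\operatorname{supp}x_0\big\}.$$

**Theorem 3.6 (Optimality for every Hessian).** Let $1\le s\le k$, and let $\delta>0$ satisfy $\delta\ge4800K(k/s)^3\mathcal E_k(H)$. For every $x_0$ with $\|x_0\|_1=1$, Algorithm 1 on $f_{x_0}$ returns loss at most $3\delta$. With probability at least $1-1/\Gamma$, it keeps at most $k+2s$ weights.

Taking $s$ to be a small fixed fraction of $k$ gives nearly the optimal number of weights at a constant multiple of the optimal worst-case loss. The comparison holds for each $H$ separately and involves no logarithmic factors.

### 3.4 Additional Theoretical Evidence

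The first example shows that the concave term in (1) cannot be dropped. It is a variant of the ball example of Xu et al. (2026).

**Example 3.7 ($\ell_1$ regularization).** Let $x_0$ have entries in $[0,2/d]$ that sum to one, and let

$$f(x)=\tfrac12\Big(\sum_ix_i-1\Big)^2+\tfrac12\|x-x_0\|_2^2. \tag{4}$$

For every $\lambda\ge0$, keeping at most $d/6$ entries of the minimizer of $f+\lambda\|\cdot\|_1$ gives loss at least $1/8$. In contrast, $\sigma_m\le1$ for $m\ge2$. Algorithm 1 therefore reaches loss $O(K/m)$ with $2m$ weights, for every $d$.

The second example shows that the schedule is needed. Here *the flow* is the continuous-time version of (ReWA) with $M=1$.

**Example 3.8 (Constant stabilizer).** For every $d_1$ there is a convex quadratic $f$ with $f(x_0)=\min f=0$, $B=2$ and $\sigma_3\le1$ that has the following property. Fix any constants $\lambda>0$ and $\epsilon\ge0$, and start the flow sufficiently close to $x_0$. Then every limit point has loss at least $1/64$ or has at least $d_1$ nonzero weights.

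The example has weights at two scales. A constant penalty that is strong enough to sparsify the large weights erases all the small ones before they can merge.

## 4. Applications

Each sparsity bound in this section holds with probability at least $1-1/\Gamma$.

### 4.1 Linear Models

Let $A$ be a linear map from $\mathbb R^d$ to a normed space, and let $\mathcal K$ be the image of the unit $\ell_1$ ball. The Bernstein width $b_m$ is the largest radius of a centered ball of an $m$-dimensional subspace that fits inside $\mathcal K$.

**Corollary 4.1.** Let $f(x)=\ell(Ax)$, where $\ell$ is $C^3$ and $\nabla^2\ell[v,v]\le L\|v\|^2$. For every $x_0\ne0$ and every positive $\delta\ge400KLB^2b_m^2$, the procedure of Corollary 3.5 returns at most $2m+2$ weights with excess loss at most $4\delta$.

For least squares, the approximation error is $O(Bb_m)$. Li & Siegel (2024) obtain $O(Be_m)$ with $m$ terms, where $e_m$ is the smallest radius at which $2^m$ balls cover $\mathcal K$. One always has $b_m\le4e_m$, and $b_m$ can be far smaller: it vanishes once $m$ exceeds the rank of $A$. Corollary 4.1 also allows any norm and nonconvex $\ell$, and it preserves the signs of the weights.

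### 4.2 Deep Networks

Let $g(x;u)$ be a scalar model. Assume that it is $C^3$ in $x$ and that, near $\mathcal X$, it and its first three derivatives are bounded uniformly in the input $u$. For any input distribution, consider

$$f(x)=\tfrac12\,\mathbb E_u\big(g(x;u)-g(x_0;u)\big)^2.$$

If $x_0$ interpolates a training set, this is the training loss.

**Corollary 4.2.** Suppose that for every $x\in\mathcal X$:

- the tangent features $\partial_ig(x;\cdot)$ lie within $L^2$ distance $\tau$ of a subspace of dimension at most $j$, which may depend on $x$;
- $\pm\nabla_x^2g(x;u)\preceq P(x;u)$ for measurable matrices $P(x;u)\succeq0$ whose diagonal entries are at most $\beta>0$.

For a suitable $\delta$, Algorithm 1 returns at most $4j$ weights, and

$$f(\hat x)=O\!\left(\frac{K\tau^2B^2}{j}+\frac{K^2\beta^2B^4}{j^2}\right).$$

Consider a depth-$L$ perceptron with inputs in the unit cube and an activation $\psi$ satisfying $|\psi|,|\psi'|,|\psi''|\le1$, with bounded continuous $\psi'''$. The second condition then holds with $\beta=3L\kappa^{3L}$, where $\kappa=\max\{1,5B\}$.

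On $n$ data points, the first condition holds with $\tau=0$ for every $j\ge n$. For fixed depth and norm, a network of any width can thus be pruned to $m\ge4n$ weights *in total* with loss $O(1/m^2)$. The constant does not depend on the data or on $n$. Maurey's argument gives $O(1/m)$. Under the two conditions above, the exponent $2$ cannot be improved (Appendix A.7).

### 4.3 Spectral Sparsification

Let $v_1,\dots,v_d\in\mathbb R^n$ be unit vectors with $\sum_ix_{0,i}v_iv_i^\top=\mathbf I$ and $x_0>0$. For $\delta\le1/4$, set $\alpha=\delta/\sqrt{8n}$, $E=E(x)=\sum_ix_iv_iv_i^\top-\mathbf I$, and

$$f(x)=\min_{t>\|E\|}\Big\{t+\alpha^2\operatorname{tr}(t\mathbf I-E)^{-1}+\alpha^2\operatorname{tr}(t\mathbf I+E)^{-1}\Big\}.$$

**Corollary 4.3.** In $\operatorname{poly}(d,K,1/\delta)$ steps, Algorithm 1 returns $\hat x\ge0$ with $\|E(\hat x)\|\le4\delta$ and $\|\hat x\|_0\le\lceil1200Kn/\delta^2\rceil$.

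The size $O(n/\delta^2)$ is that of Batson et al. (2012), and much faster constructions are known. The corollary shows that a general-purpose training rule attains it, whereas independent sampling loses a factor $\log n$.

## 5. Conclusion

With a slowly increasing stabilizer, ReWA prunes smooth nonconvex losses at a rate governed by the flattest direction within each group of $m$ weights. It does so using gradients alone, and the rate is optimal for every quadratic form.

**Limitations and future work.** The constants and the degree of the polynomial running time are large, and we report no experiments. The bounds are independent of width only at a fixed $\ell_1$ norm. Smoothness excludes the training of inner ReLU layers. We do not analyze $M\ne1$, small minibatches, or the sign changes caused by large steps.

# Appendix

## A. Omitted Proofs

Section A.1 fixes notation. Sections A.2 and A.3 prove the main theorem, and the later sections prove the remaining statements.

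### A.1 Preliminaries

This subsection sets up Section A.3. Unmarked norms are Euclidean or operator norms.

**Normalization.** Zero coordinates stay zero, so we discard them. The algorithm commutes with sign flips, so we may assume $x_0>0$. It is also invariant under the substitution

$$x\to\frac xB,\qquad y\to\frac y{B^p},\qquad\epsilon\to\frac\epsilon{B^{1-p}},\qquad f\to\frac{f-f(x_0)+\delta}{\delta},\qquad\eta\to\lambda\eta,$$

which turns $\sigma$ into $\sigma B^2/\delta$ and $\theta$ into $\theta/B$. We may therefore take $B=\delta=\lambda=1$. Then $f(x_0)=1$ and $\mathcal X=\{x\ge0:\|x\|_1\le5\}$. On this set $f\ge0$, and its first three derivatives have norm at most $\Gamma$.

**The update map.** Define

$$w_i=y_i^{K-1}+\epsilon,\qquad r_i=1+\frac{y_i^{K-1}}{w_i}\,\partial_if(x),\qquad Q=\sum_iy_ir_i^2 .$$

An exact step is $y_i\leftarrow y_i(1-\eta r_i)$. The objective is $F=f(y^K)+\sum_i(y_i^K+K\epsilon y_i)$, and $\partial F/\partial y_i=Kw_ir_i$.

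We also use the variable $z=\sqrt y$, which ranges over the convex set $\mathcal Z=\{z\ge0:\sum_iz_i^{2K}\le5\}$. In this variable an exact step is the map

$$G(z)_i=z_iq_i,\qquad q_i=\sqrt{1-\eta r_i}.$$

Let $J(z)$ be its Jacobian.

**Constants.** Suppose $z\in\mathcal Z$, $\epsilon\in[1/(2Kd),8\Gamma]$ and $\eta\le1/(2+2\Gamma)$. Then $|r_i|\le1+\Gamma$, $q_i\in[1/2,2]$, $1/w_i\le2Kd$, and $z_i^a\le5$ for $0\le a\le2K$. By the chain rule there is an absolute constant $C_0$ such that the integer $\Lambda=\lceil\Gamma^{C_0}\rceil$ bounds:

- $d$, $K$, $\Gamma$, $1/\epsilon$, $w_i$, $|r_i|$ and $\|z\|$;
- the norm of the Hessian of $F$ with respect to $y$;
- the Lipschitz constants of $F$, $Q$ and $J$ with respect to $z$.

Since $\Gamma\ge3$, enlarging $C_0$ makes $\Lambda$ exceed any required absolute constant. The parameters are

$$\lambda\eta=\Lambda^{-3},\qquad T=\Lambda^{7},\qquad N=\Lambda^{37},\qquad\rho=\Lambda^{-40}. \tag{5}$$

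We allow an error of $\nu=\Lambda^{-100}$ in each gradient entry. It changes each $r_i$ by at most $\nu$, so an actual step $z\mapsto z^+$ satisfies

$$\|z^+-G(z)\|\le\eta\nu\|z\|\le\nu. \tag{6}$$

### A.2 Proof of Lemma 3.3

Suppose that $m$ indices of $S$ have $|x_i|<\theta$. By rigidity, their principal submatrix has smallest eigenvalue strictly above $\sigma\ge\sigma_m$, a contradiction. At most $\|x\|_1/\theta\le4B/\theta$ indices have $|x_i|\ge\theta$. ∎

### A.3 Proof of Theorem 3.4

The proof has three parts. Lemma A.1 bounds the objective. Lemma A.2 shows that the objective drops unless the live set is rigid. A count of the rounds then gives the sparsity.

Within a round, let $\bar z$ be the state after step (a), let $z_0=(1-\xi)\odot\bar z$, and let $z_1,\dots,z_T$ be the iterates. The *progress* of the round is $\Lambda^{-4}\sum_{t<T}Q(z_t)$.

**Lemma A.1 (Descent).** Throughout the run, $z\in\mathcal Z$, $z>0$ and $F\le4$. The total progress is at most $4$. Dead coordinates stay dead, and $\hat x\in\Omega$.

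*Proof.* We use induction over the operations of the algorithm. Initially $F=5/2$ and $\epsilon\ge1/(2Kd)$. While $F\le4$, we have $\|x\|_1\le4$. Steps (b) and (c) run only if some coordinate is live after step (a), and then $\epsilon<2\Gamma y_i^{K-1}\le8\Gamma$. Thus the bounds of Section A.1 apply.

An exact or inexact step keeps each $x_i$ positive and multiplies it by at most $(1+2\Lambda^{-2})^K\le5/4$. It therefore stays in $\mathcal Z$. Taylor's formula in $y$, with $y_i\le2$ and $w_i\ge1/\Lambda$, gives

$$F(G(z))\le F(z)-\eta K\sum_iw_iy_ir_i^2+\frac{\Lambda\eta^2}2\sum_iy_i^2r_i^2\le F(z)-\Lambda^{-4}Q(z).$$

The objective can increase in three ways:

- Step (a) adds exactly $1/N$, for a total of at most $1$.
- Step (b) stays in $\mathcal Z$ and adds at most $\Lambda^2\rho$, for a total of at most $1/4$.
- By (6), a gradient error adds at most $\Lambda\nu$, for a total of at most $NT\Lambda\nu\le1/4$.

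So $F$ plus the accumulated progress never exceeds $4$. This closes the induction. Since $F\ge0$, it also bounds the total progress.

A dead coordinate has $y_i^{K-1}/w_i\le1/(2\Gamma)$, and hence $r_i\ge1/2>\nu$. It shrinks in steps (b) and (c), while $\epsilon$ only grows. So it stays dead. Finally,

$$f(\hat x)\le f(x)+\Gamma\sum_{i\text{ dead}}y_i^K\le f(x)+\frac\epsilon2\|y\|_1\le F\le4 .$$

This also covers an early return. ∎

Let $S$ be the live set at $\bar z$, and let $H=\nabla^2f(x)$ at $x=\bar z^{2K}$. Call the round *settled* if

$$Q(\bar z)\le\Lambda^{-11}\qquad\text{and}\qquad H_{SS}\succeq\frac\epsilon2\operatorname{diag}(x_i^{p-2})_{i\in S}. \tag{7}$$

**Lemma A.2 (Escape).** Conditionally on the past, an unsettled round has progress at least $\Lambda^{-36}$ with probability at least $1-\Lambda^{-38}$.

*Proof.* If $Q(\bar z)>\Lambda^{-11}$, then $Q(z_0)\ge\Lambda^{-11}-\Lambda^2\rho\ge\Lambda^{-11}/2$, and the first step suffices. Assume from now on that only the second condition in (7) fails.

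**Step 1: An expanding eigenvalue.** Write $J=J(\bar z)$ and $U=\operatorname{diag}(\bar z_i^{2K-1})$, so that $U^2=\operatorname{diag}(x_i^{2-p})$. Differentiating $r_i$ at $\bar z$ gives

$$\bar z_i\frac{\partial r_i}{\partial z_k}=\frac{2}{w_i}\Big[(K-1)\epsilon(r_i-1)\mathbf 1_{i=k}+K(UHU)_{ik}\Big].$$

Together with $q_i-1=-\eta r_i/(1+q_i)$, this yields $J=\mathbf I+\eta D^{-1}R$, where

$$D=\operatorname{diag}(q_iw_i),\qquad R=(K-1)\epsilon\,\mathbf I-K\,UHU-\operatorname{diag}(c_ir_i),$$

and $c_i=(K-1)\epsilon+q_iw_i/(1+q_i)\le Kw_i\le\Lambda^2$. The matrix $R$ is symmetric, and the diagonal entries of $D$ lie in $[1/(2\Lambda),2\Lambda]$.

Every live coordinate satisfies

$$y_i\ge\min\{1,y_i^{K-1}\}\ge\Lambda^{-3}. \tag{8}$$

Since $Q(\bar z)\le\Lambda^{-11}$, it follows that $|r_i|\le\Lambda^{-4}$ and $c_i|r_i|\le\epsilon/4$ on $S$. The failure of (7) gives a unit vector $a$, supported on $S$, with $a^\top UHUa<\epsilon/2$. As $K\ge3$,

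$$a^\top Ra\ge(K-1)\epsilon-K\epsilon/2-\epsilon/4\ge\epsilon/4 .$$

Now $D^{1/2}JD^{-1/2}=\mathbf I+\eta D^{-1/2}RD^{-1/2}$ is symmetric. So $J$ has real eigenvalues, and its spectral radius $\omega$ satisfies

$$\omega\ge1+\frac{\eta\epsilon}{8\Lambda}\ge1+\Lambda^{-6},\qquad\omega^T\ge2^\Lambda,\qquad\|J^t\|\le2\Lambda\omega^t\quad(t\ge0). \tag{9}$$

**Step 2: A coordinate that excites it.** Take a unit eigenvector $v$ with eigenvalue $\mu=\pm\omega$, and an index $i$ with $|v_i|\ge d^{-1/2}$. Let $e_i$ be the coordinate vector. Since $DJ$ is symmetric, $Dv$ is a left eigenvector of $J$. Therefore the $T$-th power of $J$ satisfies

$$\|J^{T}e_i\|\ge\omega^T\,\frac{D_{ii}|v_i|}{\|Dv\|}\ge\Lambda^{-3}\omega^T. \tag{10}$$

If the $i$-th coordinate of $\bar z$ is replaced by zero, row $i$ of the Jacobian becomes $\sqrt{1-\eta}\,e_i^\top$. The Lipschitz bound on the Jacobian thus gives

$$\Lambda\bar z_i\ge\big|\mu-\sqrt{1-\eta}\big|\,|v_i|\ge\frac{\eta}{2\sqrt d}.$$

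Hence $\bar z_i\ge\Lambda^{-5}$.

**Step 3: Few perturbations are trapped.** Call $\xi$ *trapped* if there is a sequence $z_0=(1-\xi)\odot\bar z,z_1,\dots,z_T$ in $\mathcal Z$ that obeys (6) and stays within distance $\Lambda^{-14}$ of $\bar z$. The trapped set is closed.

Let $\xi,\xi'$ be trapped and differ only in coordinate $i$. The difference $\Delta_t$ of their sequences satisfies

$$\Delta_{t+1}=(J+E_t)\Delta_t+\zeta_t,\qquad\|E_t\|\le\Lambda^{-13},\qquad\|\zeta_t\|\le2\nu .$$

Expand a product of $t\le T$ factors of the form $J+E$. By (9), a term with $k$ factors $E$ has norm at most $(2\Lambda)^{k+1}\Lambda^{-13k}\omega^t$. So the product differs from $J^t$ by at most

$$2\Lambda\omega^t\big[(1+2\Lambda^{-12})^t-1\big]\le8\Lambda^{-4}\omega^t\le\tfrac12\Lambda^{-3}\omega^t .$$

In particular, its norm is at most $3\Lambda\omega^T$. Using (10) and $\Delta_0=(\xi_i'-\xi_i)\bar z_ie_i$, we obtain

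$$1\ge\|\Delta_T\|\ge\omega^T\Big(\tfrac12\Lambda^{-8}|\xi_i-\xi_i'|-6\Lambda^8\nu\Big).$$

Thus $|\xi_i-\xi_i'|\le2\Lambda^8(2^{-\Lambda}+6\Lambda^{-92})\le\Lambda^{-78}$. By Fubini's theorem, $\xi$ is trapped with probability at most $\Lambda^{-78}/\rho=\Lambda^{-38}$.

**Step 4: Leaving implies progress.** If $\xi$ is not trapped, some actual iterate is farther than $\Lambda^{-14}$ from $\bar z$. The perturbation and the gradient errors account for a distance of at most $\Lambda\rho+T\nu$. Hence

$$\sum_{t<T}\|G(z_t)-z_t\|\ge\tfrac12\Lambda^{-14}.$$

Since $|q_i-1|\le\eta|r_i|$, we have $\|G(z)-z\|^2\le\eta^2Q(z)\le\Lambda^{-4}Q(z)$. By Cauchy–Schwarz, the progress is at least $\Lambda^{-28}/(4T)\ge\Lambda^{-36}$. ∎

**Completion of the proof.** Claim 1 follows from (5), and claim 2 follows from Lemma A.1.

With probability at least $1-N\Lambda^{-38}\ge1-1/\Gamma$, every unsettled round has progress at least $\Lambda^{-36}$. We work on this event, which does not depend on $m$ or $s$. An early return gives $\hat x=0$, so assume that all $N$ rounds are run. By Lemma A.1, at most $4\Lambda^{36}\le N/4$ of them are unsettled.

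Let $\sigma>0$ satisfy (2) and $200K\sigma(m+s)/s^2\le1$. Under (3), such a $\sigma$ exists by Lemma 3.3. Put

$$\epsilon_*=2\sigma(4/s)^{2-p}.$$

In a settled round, $x\in\Omega$ and the live set is $(\sigma,\theta)$-rigid with $\sigma\theta^{2-p}=\epsilon/2$. By (2),

$$|S|\le m+s\,(\epsilon_*/\epsilon)^{1/(2-p)}. \tag{11}$$

Dead coordinates stay dead. It therefore suffices to find one settled round with $\epsilon>\epsilon_*$.

Consider a settled round with $\epsilon\le\epsilon_*$. Dead coordinates have $r_i\ge1/2$, so $\sum_{i\notin S}y_i\le4Q\le\Lambda^{-3}$. By (8), this is at most $\sum_{i\in S}y_i$, because $S$ is nonempty. Hölder's inequality and (11) now give

$$\|y\|_1\le2\cdot4^p|S|^{1-p}\le\Phi(\epsilon):=2\cdot4^p(m+s)^{1-p}\Big(\frac{\epsilon_*}{\epsilon}\Big)^{\frac{1-p}{2-p}} .$$

Let $\epsilon^-$ be the stabilizer before step (a) of this round. Since $\Phi$ is decreasing,

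$$\frac1N=K\|y\|_1(\epsilon-\epsilon^-)\le K\int_{\epsilon^-}^{\epsilon}\Phi .$$

The intervals of different rounds do not overlap. The fraction of rounds that are settled and have $\epsilon\le\epsilon_*$ is thus at most

$$K\int_0^{\epsilon_*}\Phi=2K\,4^p(2-p)(m+s)^{1-p}\epsilon_*\le128K\sigma\,\frac{m+s}{s^2}\le0.64 .$$

At least three quarters of the rounds are settled, so one of them has $\epsilon>\epsilon_*$. ∎

### A.4 Proof of Corollary 3.5

Let $\chi(t)=\log(1+e^t)$. Its first three derivatives are bounded by one in absolute value, so $\tilde f$ satisfies the smoothness condition with $5\Gamma^3$. Also $\tilde f\ge0$ and $\tilde f(x_0)=\delta\log2$, so the second condition holds. Theorem 3.4 gives

$$f(\hat x)-f(x_0)\le\tilde f(\hat x)\le4\delta.$$

The Hessian of $\tilde f$ is $\chi'\nabla^2f$ plus a matrix of rank at most one, and $0<\chi'<1$. By interlacing, the curvature profile of $\tilde f$ is at most $\sigma_m'$. The sparsity claim follows from Theorem 3.4 with $s=m$. ∎

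### A.5 Proof of Theorem 3.6

Let $m=k+s$, and let $I$ be any set of $m$ indices. Consider the model $x_0'=\mathbf 1_I/m$. A $k$-sparse vector $x$ supported in $I$ vanishes on at least $s$ of these indices, so $\|x-x_0'\|_2^2\ge s/m^2$. Hence

$$\mathcal E_k(H)\ge\frac{s}{2m^2}\,\lambda_{\min}(H_{II}).$$

For every $x_0$ it follows that $\sigma_m\le8k^2\mathcal E_k(H)/s$. Since $m+s\le3k$, the hypothesis on $\delta$ implies (3). ∎

### A.6 Proofs of Examples 3.7 and 3.8

**Example 3.7.** At the minimizer, $x_i$ is the soft thresholding of $x_{0,i}+1-\sum_kx_k$ at level $\lambda$. Soft thresholding is $1$-Lipschitz, so any two entries differ by at most $2/d$. Comparing the objective with its value at $x_0$ gives $\|x\|_1\le1$. Thus every entry has size at most $3/d$.

Any $d/6$ entries therefore sum to at most $1/2$, which gives loss at least $1/8$. The Hessian is $\mathbf I+\mathbf 1\mathbf 1^\top$, so $\sigma_m\le1$ for $m\ge2$. ∎

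**Example 3.8.** Let $h_d$ be the loss (4) with center $\mathbf 1/d$. Choose $d_2$ so large that

$$c:=3(2/d_2)^{1-p}<\frac1{16d_1^2}.$$

Set $f(u,v)=h_{d_1}(u)+h_{d_2}(v)$ and $x_0=(\mathbf 1/d_1,\mathbf 1/d_2)$. Any three indices include two from one block, so $\sigma_3\le1$.

The two blocks evolve independently. On the positive orthant, the flow moves $x_i$ at a positive multiple of $-\partial_iF$, where

$$\partial_iF=\partial_if+\lambda+\lambda\epsilon x_i^{p-1}.$$

Since $F$ is a coercive strict Lyapunov function, all limit points are equilibria.

*Case 1: $\lambda\epsilon\ge c$.* On the orthant, $\partial_if\ge-2$. Hence $\partial_iF\ge1$ on the second block as long as $v_i\le2/d_2$. So $v\to0$, and the limiting loss is at least $1/2$.

*Case 2: $\lambda\ge1/4$.* At an equilibrium, either $u=0$ or some $\partial_ih_{d_1}\le-1/4$. Since $h_{d_1}(0)\ge1/2$ and $|\partial_ih_{d_1}|\le2\sqrt{h_{d_1}}$, the loss is at least $1/64$.

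*Case 3: $\lambda\epsilon<c$ and $\lambda<1/4$.* From $x_0$, the first block stays on the line $u=t\mathbf 1/d_1$, where

$$\partial_iF=(1+1/d_1)(t-1)+\lambda+\lambda\epsilon(d_1/t)^{1-p}.$$

This is positive at $t=1$ and negative at $t=1/2$, so $t$ converges to a point of $(1/2,1)$. There the Hessian of $F$ in $u$ is at least $(1-4d_1^2\lambda\epsilon)\mathbf I\succ0$. The equilibrium is therefore attracting, and its basin is open. All nearby starts end with the same $d_1$ nonzero weights in the first block. ∎

### A.7 Proofs for Section 4

**Corollary 4.1.** Suppose that $|I|=m+1$ and that the second smallest eigenvalue of $\nabla^2f(x)_{II}$ is $\sigma>0$. On an $m$-dimensional subspace $V\subseteq\mathbb R^I$,

$$L\|Av\|^2\ge\sigma\|v\|_2^2\ge\frac{\sigma}{m+1}\|v\|_1^2 .$$

So $AV$ has dimension $m$, and $\mathcal K$ contains its ball of radius $\sqrt{\sigma/(L(m+1))}$. Hence $\sigma'_{m+1}\le L(m+1)b_m^2$, and Corollary 3.5 applies.

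For the comparison with entropy numbers, suppose that $2^m$ balls of radius $e$ cover a ball of radius $b$ in an $m$-dimensional subspace. Then so do $2^m$ balls of radius $2e$ centered in that subspace. Comparing volumes gives $b\le4e$. ∎

**Corollary 4.2.** Fix $x\in\Omega$ and a set $I$ of $2j$ indices. Let $\phi_i=\partial_ig(x;\cdot)$, and let $\Pi$ be the orthogonal projection onto the subspace in the first condition. The space

$$V=\Big\{v\in\mathbb R^I:\ \Pi\sum_iv_i\phi_i=0\Big\}$$

has dimension at least $j$. For $v\in V$,

$$v^\top\nabla^2f(x)\,v\le\Big\|\sum_iv_i(\phi_i-\Pi\phi_i)\Big\|_{L^2}^2+\mathbb E_u\Big[|g(x;u)-g(x_0;u)|\;v^\top P(x;u)\,v\Big].$$

The right side is a positive semidefinite form on $\mathbb R^I$. Since $f(x)\le3\delta$, its trace is at most $2j(\tau^2+\beta\sqrt{6\delta})$. Averaging over an orthonormal basis of $V$ gives

$$\sigma_{2j}\le2\tau^2+6\beta\sqrt\delta .$$

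Condition (3) with $m=s=2j$ therefore holds for

$$\delta=\max\big\{800K\tau^2B^2/j,\ (2400K\beta B^2/j)^2\big\}.$$

*Perceptrons.* Write $h^0=u$, $a^l=W^lh^{l-1}$, $h^l=\psi(a^l)$ and $g=a^L$. On $\mathcal X$ we have $\|W^l\|\le\kappa$, so $\gamma^l=\partial g/\partial a^l$ has norm at most $\kappa^{L-l}$. Let dots denote derivatives along a direction $(V^l)_l$. The chain rule gives

$$\ddot g=\sum_{l=1}^{L-1}\Big[2\big\langle(V^{l+1})^\top\gamma^{l+1},\dot h^l\big\rangle+\big\langle(W^{l+1})^\top\gamma^{l+1},\psi''(a^l)\odot(\dot a^l)^2\big\rangle\Big].$$

Consequently,

$$|\ddot g|\le\sum_{l=1}^{L-1}\Big[\|(V^{l+1})^\top\gamma^{l+1}\|^2+2\kappa^L\|\dot a^l\|^2\Big].$$

The right side is a positive semidefinite form in the direction, and we take it as $P$. For a unit coordinate direction, both norms are at most $\kappa^L$, since all entries of $h^l$ have size at most one. Thus $\beta=3L\kappa^{3L}$ works.

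*Sharpness.* Take two equally likely inputs with outputs $g_1=\sum_ix_i$ and $g_2=\|x\|_2^2/2$. Let $x_0=\mathbf 1/d$ with $d\ge8m$, so that $\beta=B=1$. If $x$ is $m$-sparse, then either $|g_1-1|\ge1/2$ or $g_2\ge1/(8m)$. Since $g_2(x_0)\le1/(16m)$, both cases give $f(x)\ge1/(1024m^2)$. ∎

**Corollary 4.3.** Here $B=n\le d$, $f\ge\|E\|$ and $f(x_0)=2\alpha\sqrt{2n}=\delta$. At the minimizing $t$, put $Z_\pm=t\mathbf I\pm E$ and $Y=\alpha^2(Z_+^{-2}+Z_-^{-2})$.

Stationarity in $t$ says that $\operatorname{tr}Y=1$, which implies $\alpha\le t-\|E\|\le\alpha\sqrt{2n}$. Thus $\|Z_\pm^{-1}\|\le1/\alpha$, and the second derivative in $t$ is at least $2\alpha^{-1}(2n)^{-3/2}$. By the implicit function theorem, $f$ is smooth and Assumption 3.1 holds with $\Gamma=\operatorname{poly}(d,K,1/\delta)$.

Fix $x\in\Omega$, so that $\|E\|\le4\delta\le1$. Let $c_i=1+n\,v_i^\top Yv_i$. Then

$$\sum_ix_ic_i=\operatorname{tr}(\mathbf I+E)+n\operatorname{tr}\big(Y(\mathbf I+E)\big)\le4n .$$

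Freezing $t$ gives a local upper bound on $f$ that touches it at $x$. Therefore

$$\partial_i^2f(x)\le2\alpha^2\sum_\pm(v_i^\top Z_\pm^{-1}v_i)(v_i^\top Z_\pm^{-2}v_i)\le\frac2\alpha\,(v_i^\top Yv_i)^{3/2}\le\sigma c_i^{2-p},\qquad\sigma:=\frac6{\delta n}.$$

The second inequality uses $v_i^\top Z_\pm^{-1}v_i\le(v_i^\top Z_\pm^{-2}v_i)^{1/2}$. The third uses $c_i\ge1$ and $2-p\ge3/2$.

Comparing diagonal entries shows that every index of a $(\sigma,\theta)$-rigid set has $x_ic_i\ge\theta$. Such a set has at most $4n/\theta$ elements, which is (2) with $m=0$. Theorem 3.4 now applies with $s=\lceil1200Kn/\delta^2\rceil$. ∎
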